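\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Higher-Order Extremum Seeking Along All Axes Needs Nearly Exhaustive Search in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order extremum seeking maximizes the slope of a multivariable static map along one chosen axis. This work studies the problem of placing all $p$ inputs at their own points of maximal slope, or of maximal $n$th derivative, at the same time. Each of these $p$ derivatives is assumed to be strongly concave on a cube and to peak inside it. The solution is then unique for every such map if and only if $n=0$, $p=1$, or $(n,p)=(1,2)$. For $n\ge1$ and $p\ge3$, the limiting average system can reproduce any smooth flow on a cube of dimension about $p-\sqrt{2p}$. For $n\ge1$, $p\ge14$, and $\eps\le p^{-c}$, where $c$ depends only on $n$, every randomized algorithm needs $(p^c\eps)^{-(p-\sqrt{2p}-8)}$ noise-free measurements in the worst case to reach residual $\eps$. This holds even if the map is polynomially conditioned and the solution is unique and nondegenerate. A grid search has exponent $p$, while classical extremum seeking and seeking along a single axis have polynomial cost under the same assumptions. A corresponding bound holds for the distance traveled by the input of a continuous-time scheme.
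\end{abstract}

\section{Introduction}

Extremum seeking (ES) optimizes a plant in real time from measurements of its output. The stability proof in \cite{KW} led to a large body of designs and applications, which is surveyed in \cite{Sch}. One reason for this success is that ES scales to many inputs. Every input is probed and adapted along its own axis, and the loops cooperate because all of them climb the same function. The Newton-based design in \cite{GKN} also makes the local convergence rate independent of the Hessian.

In some applications the best operating point is where the output is most sensitive to the input. The superheat controller of \cite{Vin} is an example. Mills and Krstic \cite{MK} maximize a derivative of any order of a scalar map. Ghaffari and Oliveira \cite{GO} pose the multivariable problem of finding an extremum of the gradient vector. Their second-order Newton-based ES (SONES) locally maximizes one component of the gradient, selected in advance. They also raise two further issues: how to define the extremum of a non-scalar function, and which conditions make it unique along all axes. Demodulation signals for multivariable derivatives of every order are now available \cite{Servo}, and minimax rates for optimizing a single derivative from noisy values are obtained in \cite{ALT,PTPK}. These results do not address all axes together.

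This work adopts the definition that extends the structure of classical ES: each input maximizes the slope along its own axis while the other inputs are held fixed. The map then has an inflection along every axis. Any common maximizer of the gradient components is such a point, and these points are the equilibria of $p$ scalar inflection-seeking loops run in parallel. The assumption of \cite{GO} is imposed in a strong form, on every axis and on the whole domain, so that each single-axis problem is a concave maximization.

Three results are proven. First, the assumption gives a unique and globally attractive solution for two inputs, and it does not give uniqueness for any larger number of inputs. Second, the average system of the parallel loops can carry arbitrary dynamics in all but about $\sqrt{2p}$ of its $p$ dimensions. Third, no other design avoids the difficulty. In the worst case, the number of measurements is exponential in $p$, with an exponent that is asymptotically that of a grid search. The last two results hold for derivatives of every positive order. Hence, classical ES is the only order at which seeking along all axes has polynomial cost on this class of maps.

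The point being sought is a Nash equilibrium. Conditions for uniqueness of equilibria are given in \cite{Ros,GN}, and ES for games is developed in \cite{FKB}. Smale \cite{Sma} shows that competitive systems can contain arbitrary dynamics. Exponential lower bounds for general fixed-point problems are due to Hirsch, Papadimitriou, and Vavasis \cite{HPV}, with randomized versions in \cite{CT,Bab} and a transfer to constrained min-max problems in \cite{DSZ}. Those results do not apply directly here, because all $p$ payoffs are derivatives of one scalar function and each is concave in all inputs jointly. The main new step is Lemma~\ref{lem:embed}, which shows that these restrictions cost only about $\sqrt{2p}$ dimensions. The hidden path used afterwards is a smooth variant of the construction in \cite{HPV}. An exponent equal to the dimension minus one is already known for discrete fixed points \cite{CT}. A separate proof is included because smoothness, uniqueness, and control of the constants in the dimension are needed.

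Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:uniq} settles uniqueness and describes the average dynamics. Section~\ref{sec:cost} proves the lower bound. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} draws conclusions. The Appendix constructs the hidden path.

\section{High-Order Derivatives Along All Axes}\label{sec:prob}

Fix an integer $n\ge0$ and consider an unknown static map of class $\mathcal C^{n+2}$,
\begin{equation}
y=h(\theta),\qquad \theta\in\Theta=[-1,1]^p .
\end{equation}
For $m=1,\dots,p$, denote
\begin{equation}
G_m=\frac{\partial^n h}{\partial\theta_m^n},\qquad
v_m=\frac{\partial G_m}{\partial\theta_m},\qquad
T_m=\frac{\partial^2G_m}{\partial\theta^2}.
\end{equation}
Classical ES has $n=0$. The second-order ES of \cite{GO} has $n=1$, in which case $G_m$ is a component of the gradient and $v=[v_1~\cdots~v_p]^\top$ is the diagonal of the Hessian. Throughout, $|\cdot|$ is the Euclidean norm, and $C$ denotes positive constants that depend only on $n$ and may change from line to line.

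\begin{assumption}\label{as:1}
There are $0<\mu\le L$ such that $-LI\le T_m(\theta)\le-\mu I$ for all $m$ and all $\theta\in\Theta$. Each $G_m$ attains its maximum at an interior point $\theta^{*m}$ of $\Theta$.
\end{assumption}

\begin{assumption}\label{as:2}
For every $m$, $v_m>0$ on the face $\theta_m=-1$ and $v_m<0$ on the face $\theta_m=1$.
\end{assumption}

A map that satisfies both assumptions is called {\bf admissible}. For $n=1$, the point $\theta^{*m}$ is the directional inflection point of \cite{GO}, and Assumption~\ref{as:2} says that the response to each input is S-shaped within its range. For $n=1$ the ratio $L/\mu$ must grow with $p$. Indeed, the entries of row $m$ of $T_m$ are $(T_j)_{m,m}\le-\mu$, so $L/\mu\ge\sqrt p$.

A point $\theta^\circ\in\Theta$ is called an {\bf all-axes point} if
\begin{equation}
v(\theta^\circ)=0 .
\end{equation}
Equivalently, $\theta^\circ$ maximizes each $G_m$ on the line through $\theta^\circ$ parallel to the $\theta_m$-axis. The point is nondegenerate if $\partial v/\partial\theta$ is invertible there. By the Poincar\'e--Miranda theorem, every admissible map has an all-axes point.

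For $n=1$, the direct way to seek this point is to use the diagonal demodulation signals of \cite{GO},
\begin{equation}
\theta_m=\hat\theta_m+a\sin(\omega_mt),\quad
\dot{\hat\theta}_m=-\frac{8K_m}{a^2}\cos(2\omega_mt)\,y .
\end{equation}
With rationally independent frequencies, the average system tends, as $a\to0$, to
\begin{equation}\label{eq:avg}
\dot\theta=Kv(\theta),\qquad K=\mathrm{diag}(K_1,\dots,K_p)>0 .
\end{equation}
For every $n$, \eqref{eq:avg} is called the limiting average system. The following standard bounds serve for comparison.

\begin{proposition}\label{prop:up}
Let $h$ be admissible with known $\mu$ and $L$, and let $0<\eps\le\min\{1,L\}$.

(a) Each $\theta^{*m}$ can be located within distance $\eps$ from $Cp(L/\mu)\ln(2p/\eps)$ values of $h$. For $n=0$, this is the all-axes point.

(b) A point with $|v|\le\eps$ can be found from $(CpL/\eps)^p$ values of $h$.
\end{proposition}

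\begin{IEEEproof}
(a) Projected gradient ascent on $G_m$ with step $1/L$ contracts by the factor $1-\mu/L$. Finite differences give the gradient of $G_m$ to any accuracy from $Cp$ values.

(b) Measure $h$ on a grid of spacing $a=1/\lceil(2n+3)pL/\eps\rceil$. Each $v_m$ is $L$-Lipschitz, so differences of order $n+1$ estimate $v$ at the grid points within $(n+1)\sqrt p\,La$. The grid point nearest to an all-axes point has $|v|\le pLa$. Hence, the point with the smallest estimate has $|v|\le(2n+3)pLa\le\eps$.
\end{IEEEproof}

\section{Uniqueness and Average Dynamics}\label{sec:uniq}

Three fixed $\mathcal C^\infty$ functions are used below. The cutoff $\zeta:[0,\infty)\to[0,1]$ equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The function $\beta$ is odd and nondecreasing, vanishes on $[-1/2,1/2]$, and has $\beta(1)=1$. It acts on vectors entrywise. The function $\psi$ vanishes on $[-1/2,1/2]$ and satisfies $\psi^{(n+1)}=\beta$.

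\begin{theorem}\label{thm:uniq}
The all-axes point is unique for every admissible map if and only if $n=0$, $p=1$, or $(n,p)=(1,2)$. In the last case, for every diagonal $K>0$, it is an exponentially stable equilibrium of \eqref{eq:avg} that attracts all of $\Theta$.
\end{theorem}

\begin{IEEEproof}
For $n=0$ or $p=1$, uniqueness follows from strong concavity. For $p=2$, put $t_j=-\partial^{n+2}h/\partial\theta_1^{n+2-j}\partial\theta_2^j$.

Let $(n,p)=(1,2)$. Then
\begin{equation*}
-T_1=\begin{bmatrix}t_0&t_1\\t_1&t_2\end{bmatrix},\qquad
-T_2=\begin{bmatrix}t_1&t_2\\t_2&t_3\end{bmatrix}.
\end{equation*}
Thus all $t_j$ are positive, $t_0t_2>t_1^2$, and $t_1t_3>t_2^2$. Multiplying the two inequalities gives $t_0t_3>t_1t_2$. Therefore,
\begin{equation*}
J=\frac{\partial v}{\partial\theta}=-\begin{bmatrix}t_0&t_1\\t_2&t_3\end{bmatrix}
\end{equation*}
has positive determinant everywhere. The equation $v_1=0$ defines a $\mathcal C^1$ graph $\theta_1=g(\theta_2)$ over $[-1,1]$, along which $v_2$ has derivative $-\det J/t_0<0$. This proves uniqueness. The matrix $KJ$ has negative trace and positive determinant, so the equilibrium is exponentially stable, and Bendixson's criterion excludes periodic orbits. The square is forward invariant by Assumption~\ref{as:2}. By the Poincar\'e--Bendixson theorem, every limit set contains the equilibrium, and hence consists of it.

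Let $p=2$ and $n\ge2$. Take the homogeneous polynomial of degree $n+2$ with $t_j=1$ for $j\in\{0,1,n+1,n+2\}$ and $t_j=2$ otherwise, and subtract $3\psi(\theta_1)+3\psi(\theta_2)$. Both $T_m$ are negative definite, both $G_m$ peak at the origin, and $v_m=-\theta_1-\theta_2-3\beta(\theta_m)$. This map is admissible and has a segment of all-axes points.

The case $n\ge1$, $p\ge3$ follows from Theorem~\ref{thm:univ}(a) below.
\end{IEEEproof}

One could instead ask for a common maximizer of $G_1,\dots,G_p$, but this notion is not robust. Let $n=1$, $p\ge2$, and let an admissible map have a common maximizer $\theta^*$. Adding a small nonzero multiple of $\theta_1\theta_2$ leaves the map admissible and changes neither $v$ nor $G_3,\dots,G_p$. A common maximizer of the new map would therefore still be $\theta^*$, by Theorem~\ref{thm:uniq} if $p=2$ and by uniqueness of $\theta^{*3}$ otherwise. However, the Hessian no longer vanishes at $\theta^*$.

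From now on, let $n\ge1$ and $p\ge3$, and define
\begin{equation}\label{eq:q}
r=\min\{j\ge1: j(j+1)/2\ge p\},\qquad q=p-r .
\end{equation}
Then $1\le q\le r(r-1)/2$ and $q>p-\sqrt{2p}-1$.

\begin{theorem}\label{thm:univ}
Let $n\ge1$ and $p\ge3$. There are linear coordinates $(w,x)\in\R^r\times\R^q$ on $\R^p$ and a diagonal $K>0$ with the following properties.

(a) For every nonempty compact set $A\subset[-1/2,1/2]^q$, there is an admissible $\mathcal C^\infty$ map whose set of all-axes points is $\{w=0,\ x\in A\}$.

(b) For every $\mathcal C^\infty$ vector field $F$ on $\R^q$, there are $\tau>0$ and an admissible $\mathcal C^\infty$ map such that, on the part of $\Theta$ where $x\in[-1/2,1/2]^q$, system \eqref{eq:avg} satisfies
\begin{equation}
\frac{\dif}{\dif t}|w|^2\le-|w|^2,\qquad \dot x=\tau F(x)\ \text{ if } w=0 .
\end{equation}
\end{theorem}

For instance, three inputs allow a Cantor set of all-axes points, five allow a stable limit cycle, and six allow the Lorenz flow.

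The coordinates are defined as follows. Choose a set $E$ of $q$ distinct pairs $e=\{i,j\}\subset\{1,\dots,r\}$, and index the inputs by $\{1,\dots,r\}\cup E$. Write $\theta=(z,x)$ with $z\in\R^r$ and $x=(x_e)_{e\in E}$. Let $B_{i,e}=1$ if $i\in e$ and $B_{i,e}=0$ otherwise, so that $\|B\|\le\sqrt{2p}$. Set
\begin{equation}
w=4p\,z+Bx .
\end{equation}
The map $\theta\mapsto(w,x)$ and its inverse have norm at most $p^C$. In the coordinates $(w,x)$, define
\begin{equation}
D_i=\frac{\partial}{\partial w_i},\qquad
D_e=\frac{\partial}{\partial x_e}+D_i+D_j\quad(e=\{i,j\}).
\end{equation}
The derivatives along the input axes are $4pD_i$ and $D_e$. Hence, the vector $\hat v$ with entries $\hat v_m=D_m^{n+1}h$ is $v$ with its first $r$ entries divided by $(4p)^{n+1}$. In particular, $|\hat v|\le|v|$, and the two vectors have the same zeros.

\begin{lemma}\label{lem:embed}
There is $\lambda\in[p^{-C},1]$ with the following property. Let $0<\delta\le1$. Let $W:\R^q\to\R^p$ be $\mathcal C^\infty$, with all partial derivatives of orders $0,\dots,n+2$ of its entries bounded by $1$ on $[-1/\delta,1/\delta]^q$. Then there is an admissible $\mathcal C^\infty$ map $h$, with $\mu\ge p^{-C}$ and $L\le p^C$, such that on $\Theta$
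\begin{equation}\label{eq:vhat}
\hat v=-\begin{bmatrix}w\\B^\top w\end{bmatrix}+\lambda\delta W(x/\delta)-12p\begin{bmatrix}0\\ \beta(x)\end{bmatrix}+\Delta ,
\end{equation}
where $|\Delta|\le|w|/(10p)$. The value $h(\theta)$ depends on $W$ only through $W(x/\delta)$.
\end{lemma}

\begin{IEEEproof}
For $e=\{i,j\}$ with $i<j$, and for $i=1,\dots,r$, put
\begin{equation*}
Q_e=\frac{w_iw_j^n}{(n+1)!},\qquad Q_i=\frac{w_i^{n+1}}{(n+1)!}-\sum_{e\ni i}Q_e .
\end{equation*}
Since $n\ge1$, the monomial $Q_e$ contains both $w_i$ and $w_j$, so it is annihilated by $D_m^{n+1}$ unless $m=e$. It follows that, for all input indices $m$ and $l$,
\begin{equation}\label{eq:dual}
D_m^{n+1}Q_l=\begin{cases}1,&m=l,\\0,&m\ne l.\end{cases}
\end{equation}
This is the step that is not available for classical ES.

Let $s=w_1+\dots+w_r$ and define
\begin{align}
P_0&=\sum_{i=1}^r\frac{w_i^{n+2}}{(n+2)!},\qquad P_1=\frac{s^n}{n!}\,\frac{|w|^2}{2},\nonumber\\
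P_2&=\frac{s^n}{n!}\,\frac{|x|^2}{2}-(n+1)2^n\sum_{e\in E}x_eQ_e(w),\nonumber\\
\varphi&=\lambda\delta\,\zeta(|w|/\delta)\sum_lQ_l(w)W_l(x/\delta),\nonumber\\
h&=-P+\varphi-12p\sum_{e\in E}\psi(x_e),\label{eq:h}
\end{align}
where $P=P_0+\eta P_1+\kappa P_2$. The numbers $\eta\ge\kappa\ge\lambda$ are chosen in this order, each of the form $p^{-C}$ and small enough for the estimates below.

\emph{Size of the perturbation.} Each $Q_l$ is homogeneous of degree $n+1$, so $\varphi=\lambda\delta^{n+2}\Phi(w/\delta,x/\delta)$ with $\Phi=\zeta(|w|)\sum_lQ_l(w)W_l(x)$. Thus, for $x\in[-1,1]^q$, the derivatives of $\varphi$ of orders $n+1$ and $n+2$ are bounded by $\lambda p^C$, uniformly in $\delta$.

\emph{Assumption~\ref{as:1}.} Each $D_m^nP$ is a quadratic form. Let $I_m=\{i\}$ if $m=i$, and $I_m=e$ if $m=e$. Let $d_m\in\{1,2\}$ be the size of $I_m$, and put $s_m=\sum_{i\in I_m}w_i$. The Leibniz rule gives
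\begin{align*}
D_m^nP_0&=\tfrac12\textstyle\sum_{i\in I_m}w_i^2\ \ge\ \tfrac14s_m^2,\\
D_m^nP_1&=\tfrac12d_m^n|w|^2+nd_m^{n-1}s\,s_m+\tfrac12\tbinom n2d_m^{n-1}s^2 .
\end{align*}
Completing the square in $s_m$ and using $s^2\le p|w|^2$, one obtains
\begin{equation*}
D_m^n(P_0+\eta P_1)\ge(\eta/2-Cp\eta^2)|w|^2\ge\eta|w|^2/4 .
\end{equation*}
The form $D_m^nP_2$ has coefficients bounded by $p^C$ and equals $d_m^n|x|^2/2$ at $w=0$. Hence, it is at least $|x|^2/4-p^C|w|^2$, and
\begin{equation}
D_m^nP\ge\kappa(|w|^2+|x|^2)/4
\end{equation}
for small $\kappa$. For small $\lambda$, the Hessian of $D_m^n(-P+\varphi)$ in $(w,x)$ is then at most $-\kappa I/4$. The last term of \eqref{eq:h} contributes nothing to $G_i$. It contributes to $G_e$ a function of $x_e$ with second derivative $-12p\beta'(x_e)\le0$. Returning to $\theta$ gives the bounds on $T_m$ with $\mu\ge p^{-C}$ and $L\le p^C$, where $\mu$ does not depend on $\lambda$. Only $\varphi$ contributes to the gradient of $G_m$ at the origin, so this gradient has norm at most $\lambda p^C\le\mu/2$. Strong concavity then gives $|\theta^{*m}|\le1/2$.

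\emph{Formula \eqref{eq:vhat}.} One has $D_m^{n+1}P_0=s_m$, which gives the first term. The function $D_m^{n+1}P_1$ is linear in $w$. Also, $D_i^{n+1}P_2=0$. By \eqref{eq:dual}, the linear function $D_e^{n+1}P_2$ equals
\begin{equation*}
(n+1)2^nx_e-(n+1)2^nx_e=0
\end{equation*}
at $w=0$, so it too depends only on $w$. Thus $\eta P_1+\kappa P_2$ contributes at most $\eta p^C|w|$ to $\hat v$.

At $w=0$, the only nonzero terms of $D_m^{n+1}\varphi$ are those in which all derivatives fall on $Q_l$. By \eqref{eq:dual}, their sum is $\lambda\delta W_m(x/\delta)$. For general $w$, the mean value theorem bounds the difference from this value by $\lambda p^C|w|$. This proves \eqref{eq:vhat} and the bound on $\Delta$.

\emph{Assumption~\ref{as:2}.} On $\Theta$, one has $|w_i|\le5p$, and hence $|\Delta|\le\sqrt p/2$. On the face $z_i=1$, one has $w_i\ge3p$, so $\hat v_i\le-3p+1+\sqrt p/2<0$. On the face $x_e=1$, one has $\hat v_e\le10p+1-12p+\sqrt p/2<0$. The opposite faces are treated in the same way.
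\end{IEEEproof}

Suppose that $W=(0,F)$ with $F:\R^q\to\R^q$, and put
\begin{equation}\label{eq:f}
f(x)=\lambda\delta F(x/\delta)-12p\,\beta(x).
\end{equation}
By \eqref{eq:vhat}, the first block of $\hat v$ has norm at least $0.9|w|$, and the second block differs from $f(x)$ by at most $2p|w|$. Therefore,
\begin{equation}\label{eq:zeros}
v=0\iff w=0\text{ and }f(x)=0,\qquad |f(x)|\le4p|v| .
\end{equation}
Every point with $w=0$ and $x\in[-1,1]^q$ lies in $\Theta$. At such a point, the Jacobian of $\hat v$ in $(w,x)$ is block triangular. One diagonal block is within $1/(10p)$ of $-I$, and the other is $\partial f/\partial x$. Hence, nondegenerate zeros of $f$ give nondegenerate all-axes points.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:univ}]
Take $\delta=1$. In both parts, $W$ is multiplied by a small positive constant to meet the bounds of Lemma~\ref{lem:embed}.

(a) Choose $x^0\in A$ and a $\mathcal C^\infty$ function $g\ge0$ whose zero set is $A$. Let $F=g(x)(x^0-x)$ and $W=(0,F)$. Then $f=0$ on $A$. Outside $A$, one has $(x-x^0)^\top f(x)<0$, because $(x_e-x^0_e)\beta(x_e)\ge0$. Now apply \eqref{eq:zeros}.

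(b) Let $W=(-BF,F)$ and $K=\mathrm{diag}((4p)^{-n-2}I_r,I_q)$. Then $\dot x$ is the second block of $\hat v$, and $\dot w=[\,I~~B\,]\hat v$. Where $\beta(x)=0$, \eqref{eq:vhat} gives
\begin{equation*}
\dot w=-(I+BB^\top)w+[\,I~~B\,]\Delta .
\end{equation*}
The last term has norm at most $|w|/2$, which proves the inequality. At $w=0$, \eqref{eq:vhat} shows that $\dot x$ is a fixed positive multiple of $F(x)$.
\end{IEEEproof}

\section{Cost of Seeking Along All Axes}\label{sec:cost}

Theorem~\ref{thm:univ} concerns one particular scheme. To cover Newton-based schemes and all others, the algorithm is now given much more information than ES has. An {\bf $\eps$-probe} at $\theta$ reveals $h$ exactly on the ball of radius $\eps$ around $\theta$, and hence reveals all derivatives of $h$ there. An algorithm chooses its probes adaptively and then returns a point of $\Theta$. It may use randomization and unlimited memory and computation.

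\begin{theorem}\label{thm:main}
For every $n\ge1$, there is a constant $c$ with the following property. Let $p\ge14$ and $0<\eps\le p^{-c}$, and put
\begin{equation}\label{eq:N}
N=\big\lfloor(p^c\eps)^{-(q-7)}\big\rfloor,
\end{equation}
where $q-7>p-\sqrt{2p}-8$ by \eqref{eq:q}. There is a probability distribution on finitely many $\mathcal C^\infty$ maps such that:

(a) Each map is admissible with $\mu=p^{-c}$ and $L=p^c$. It has exactly one all-axes point $\theta^\circ$, which is nondegenerate.

(b) Every algorithm that makes at most $N$ $\eps$-probes returns, with probability at least $9/10$, a point $\hat\theta$ that satisfies both
\begin{equation}\label{eq:fail}
|v(\hat\theta)|>\eps\quad\text{and}\quad|\hat\theta-\theta^\circ|>p^{-c}.
\end{equation}
\end{theorem}

Together with Proposition~\ref{prop:up}(b), this places the worst-case exponent of $1/\eps$ between $p-\sqrt{2p}-8$ and $p$. Already for $\eps=p^{-c}/2$, the bound is $2^{p-o(p)}$. On the same maps, Proposition~\ref{prop:up}(a) finds all $p$ points $\theta^{*m}$ from $p^C\ln(1/\eps)$ measurements.

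The proof uses the following lemma, which is proven in the Appendix.

\begin{lemma}\label{lem:path}
There is a constant $C_0\ge80$, depending only on $n$, with the following property. Let $q\ge9$, let $M\ge C_0$ be an integer, and put $R=20q^2M$. There is a probability distribution on finitely many $\mathcal C^\infty$ vector fields $F$ on $\R^q$ such that:

(a) The partial derivatives of orders $0,\dots,n+2$ of the entries of $F$ are bounded by $C_0$, and $F(X)=-X/|X|$ for $|X|\ge3R$.

(b) $F$ has exactly one zero $X^\circ$. It is nondegenerate, and $|F(X)|\ge1/C_0$ whenever $|X-X^\circ|>2$.

(c) Any algorithm that inspects $F$ on at most $(M/C_0)^{q-7}$ adaptively chosen unit balls returns a point within $M/40$ of $X^\circ$ with probability at most $1/10$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $p\ge14$, one has $q\ge9$. For an integer $M$ chosen below, draw $F$ from Lemma~\ref{lem:path}. Apply Lemma~\ref{lem:embed} with $\delta=1/(6R)$ and $W=(0,F/C_0)$, and let $f$ be given by \eqref{eq:f} with $F/C_0$ in place of $F$.

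If $|x|<1/2$, then $\beta(x)=0$. If $|x|\ge1/2$, then $F(x/\delta)=-x/|x|$ and $x^\top\beta(x)\ge0$, so $|f(x)|\ge\lambda\delta/C_0$. Hence, $\delta X^\circ$ is the only zero of $f$, and it is nondegenerate. With \eqref{eq:zeros}, this proves (a) for large $c$. It also shows that
\begin{equation}\label{eq:res}
|x/\delta-X^\circ|>2\ \Longrightarrow\ |v|\ge\frac{\lambda\delta}{4pC_0^2}\ge\frac{1}{p^{c_1}M}
\end{equation}
for some $c_1$ that depends only on $n$. In particular, $\delta\ge1/(p^{c_1}M)$.

Choose $M=\lfloor1/(2p^{c_1}\eps)\rfloor$. Then $\eps<1/(p^{c_1}M)\le\delta$. For large $c$, one also has
\begin{equation*}
M/C_0\ge(p^c\eps)^{-1}\ge1,\qquad p^{-c}/\delta\le M/40 .
\end{equation*}
Because $\eps\le\delta$, an $\eps$-probe of $h$ at $(z,x)$ can be answered by inspecting $F$ on the unit ball around $x/\delta$. An algorithm for $h$ therefore gives an algorithm for $F$ that inspects at most $N\le(M/C_0)^{q-7}$ balls and returns $\hat x/\delta$, where $\hat\theta=(\hat z,\hat x)$.

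If the first inequality in \eqref{eq:fail} fails, then $|\hat x/\delta-X^\circ|\le2\le M/40$ by \eqref{eq:res}. If the second fails, then $|\hat x/\delta-X^\circ|\le p^{-c}/\delta\le M/40$. Lemma~\ref{lem:path}(c) completes the proof.
\end{IEEEproof}

The bound carries over to continuous time. Consider a controller that generates an absolutely continuous input $\theta(t)\in\Theta$. Call it {\bf model-free} if, for each value of its internal randomness and each $t$, changing the map outside a neighborhood of $\theta([0,t])$ does not change the input on $[0,t]$. This covers any well-posed loop built from perturbation signals, demodulators, and filters.

\begin{corollary}\label{cor:time}
Under the conditions and distribution of Theorem~\ref{thm:main}, every model-free controller has, with probability at least $9/10$,
\begin{equation}
|v(\theta(t))|>\eps\quad\text{whenever}\quad\int_0^t|\dot\theta|\,\dif t'\le\frac{\eps N}{2}.
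\end{equation}
\end{corollary}

\begin{IEEEproof}
Make $\eps$-probes at the points where the input has traveled the distances $0,\eps/2,\dots,(N-1)\eps/2$. After each probe, the next $\eps/2$ units of the trajectory lie in the interior of the revealed set. This part of the trajectory, and $v$ along it, is therefore the same for all maps consistent with the probes made so far. Thus an algorithm with $N$ probes can simulate the controller and return the first point with $|v|\le\eps$, if one occurs. Now apply Theorem~\ref{thm:main}(b).
\end{IEEEproof}

With an actuator rate limit that is polynomial in $p$, the worst-case settling time is therefore exponential in $p$, whatever the probing frequencies and filters.

\section{Illustrative Examples}\label{sec:ex}

Both examples have $n=1$ and can be checked by hand. The first is the cubic map simulated in \cite{GO}, for which
\begin{equation*}
T_1=-\begin{bmatrix}2&1\\1&4\end{bmatrix},\quad
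T_2=-\begin{bmatrix}1&4\\4&1\end{bmatrix},\quad
J=-\begin{bmatrix}2&1\\4&1\end{bmatrix}.
\end{equation*}
Each slope is concave along its own axis, but $T_2$ is indefinite. The only zero of $v$ is $[2.5~~{-1}]^\top$. Since $\det J=-2$, it is a saddle of \eqref{eq:avg} for every diagonal $K>0$. Hence, for two inputs, definiteness of only one $T_m$ does not ensure stability.

The second example is the homogeneous cubic map of three inputs with
\begin{gather*}
T_1=-\begin{bmatrix}20&10&30\\10&10&17\\30&17&46\end{bmatrix},\quad
T_2=-\begin{bmatrix}10&10&17\\10&20&30\\17&30&46\end{bmatrix},\\
T_3=-\begin{bmatrix}30&17&46\\17&30&46\\46&46&92\end{bmatrix}.
\end{gather*}
The leading principal minors of $-T_1$, $-T_2$, and $-T_3$ are $(20,100,20)$, $(10,100,20)$, and $(30,611,1196)$. Assumption~\ref{as:1} therefore holds, and all three slopes peak at the origin. Row $m$ of $\partial v/\partial\theta$ is row $m$ of $T_m$, and each of these rows annihilates $[1~~1~~{-1}]^\top$. Thus $v$ vanishes on a whole line. Subtracting $200\sum_m\psi(\theta_m)$ enforces Assumption~\ref{as:2} and keeps a segment of all-axes points.

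\section{Conclusions}\label{sec:con}

Seeking the maximum of one strongly concave derivative has polynomial cost. Placing all inputs at their own maxima is a fixed-point problem that contains arbitrary fixed-point problems of almost the same dimension, for derivatives of every positive order. Strong concavity along every axis gives uniqueness and convergence for inflection seeking with two inputs, but it does not rule out a nearly exhaustive search with many inputs. The restriction of SONES to one axis therefore cannot be removed, in the sense studied here, by a better choice of frequencies or filters.

These are worst-case results. The hard maps depend on $\eps$ and are smooth but not analytic, and local convergence of Newton-based schemes near a nondegenerate point is not affected. An efficient nonlocal design needs an additional coupling condition, such as that of \cite{Ros}, or a scalar objective, such as a positive combination of the $G_m$. The exact exponent between $p-\sqrt{2p}-8$ and $p$ remains open.

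\appendices
\section{Proof of Lemma~\ref{lem:path}}

The zero is hidden at the end of a long tube, as in \cite{HPV}. The tube is routed one coordinate at a time, as in \cite{VB}, and its end is analyzed by the switching method of random graph theory.

\subsection{A Random Ordering}

Let $k\ge4$ be the largest even integer not exceeding $q-5$. Let $\mathcal V=\{0,\dots,M-1\}^k$ and $V=M^k$. Choose a uniformly random ordering $a^0,\dots,a^{V-1}$ of $\mathcal V$ with $a^0=0$. Its \emph{arcs} are the pairs $(a^{j-1},a^j)$. For $1\le i\le k$ and $\ell\in\{0,\dots,M-1\}^{k-1}$, the \emph{bundle} $(i,\ell)$ is the set of $MV$ pairs $(a,b)\in\mathcal V^2$ with
\begin{equation}\label{eq:bundle}
(b_1,\dots,b_{i-1},a_{i+1},\dots,a_k)=\ell .
\end{equation}
Call the ordering \emph{light} if no bundle contains more than $\Lambda=12kM$ arcs. Note that $\Lambda\le V/2$. Any $\Lambda$ given pairs are all arcs with probability at most $(V-1-\Lambda)!/(V-1)!\le(2/V)^\Lambda$. Hence, the ordering fails to be light with probability at most
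\begin{equation}\label{eq:light}
kM^{k-1}\binom{MV}{\Lambda}\Big(\frac2V\Big)^{\Lambda}\le kM^{k-1}\Big(\frac{6M}{\Lambda}\Big)^{\Lambda}<\frac12 .
\end{equation}

A \emph{bundle query} returns all arcs in a given bundle. Consider a deterministic procedure that makes at most $V/(10^4\Lambda)$ such queries. It gives up if an answer has more than $\Lambda$ arcs, and otherwise it names a set $U\subset\mathcal V$ of at most $V/625$ vertices. The claim is that
\begin{equation}\label{eq:claim}
\Pr\{U\text{ is named and }a^{V-1}\in U\}\le0.011 .
\end{equation}

Fix a history in which the procedure has not given up, and let $\mathcal Q$ be the union of the queried bundles. It contains at most $V^2/10^4$ pairs and at most $V/10^4$ arcs. Given the history, the ordering is uniform on the set $\Omega$ of orderings that have exactly the reported arcs in $\mathcal Q$. Call a vertex $a$ \emph{exposed} if more than $V/10$ pairs $(a,b)$ belong to $\mathcal Q$. At most $V/1000$ vertices are exposed.

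Let $a$ be unexposed, and take an ordering in $\Omega$ that ends at $a$. For $1\le i<j\le V-1$, move the block $a^i,\dots,a^{j-1}$ to the end. This removes the arcs $(a^{i-1},a^i)$ and $(a^{j-1},a^j)$ and adds the arcs $(a^{i-1},a^j)$ and $(a,a^i)$. If none of these four pairs is in $\mathcal Q$, the new ordering is in $\Omega$. The number of choices of $(i,j)$ with this property is at least
\begin{equation*}
\binom{V-1}{2}-\frac{V^2}{10^4}-\frac{V^2}{10^4}-\frac{V^2}{10}\ge\frac{V^2}{4}.
\end{equation*}
The subtracted terms account for the removed arcs, the first added arc, and the second added arc. Conversely, each ordering in $\Omega$ arises in at most $V$ ways, because the moved block is everything after $a$ and only $i$ remains to be chosen. Double counting gives
\begin{equation}\label{eq:switch}
\Pr\{a^{V-1}=a\mid\text{history}\}\le4/V .
\end{equation}

The set of vertices that a query newly exposes is determined before that query is answered. Summing \eqref{eq:switch} over these vertices and over the queries shows that $a^{V-1}$ ever becomes exposed with probability at most $4/1000$. By \eqref{eq:switch} again, it is an unexposed element of $U$ with probability at most $4/625$. This proves \eqref{eq:claim}.

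\subsection{A Lattice Path}

Let the ordering be light, and let $d=q-1\in\{k+4,k+5\}$. In $\mathbb Z^d$, call the first $k$ coordinates the position, the next two the clock, and the following two the odd and even lanes. A remaining coordinate is kept at zero. Since $k\ge4$ is even, there is a cycle of $k$ distinct points $c^1=0,c^2,\dots,c^k$ in $\{0,\dots,k\}^2$ with unit steps. Put $c^{k+1}=c^1$.

Split each arc $(a,b)$ into $k$ \emph{legs}, and list the legs of all arcs in order. Leg $i$ belongs to the bundle $(i,\ell)$ given by \eqref{eq:bundle}. Its \emph{rank} is the number of arcs in that bundle whose first vertex precedes $a$ lexicographically. During this leg, the clock is $c^i$, the position coordinates other than the $i$th are $\ell$, and the lane with the parity of $i$ holds the rank of the leg. The other lane starts at the rank of the preceding leg. The path moves monotonically by unit steps:
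\begin{enumerate}
\item position coordinate $i$ goes from $a_i$ to $b_i$;
\item the other lane goes to the rank of the next leg;
\item the clock steps to $c^{i+1}$, where the next leg begins.
\end{enumerate}
The legs join correctly because $k$ is even. The first leg has rank zero, and its preceding rank is taken to be zero, so the path starts at the origin. The last leg stops after move 1, at position $a^{V-1}$.

Two distinct legs differ in their clock, in a fixed position coordinate, or in their fixed lane. The path is therefore self-avoiding, and it lies in $[0,\Lambda]^d$. Extend it backward along the negative first axis.

Three bundle queries decide whether a given lattice point is on the path and find its predecessor and successor, if any. Indeed, the clock and position identify a bundle, and the lane selects an arc $(a,b)$ in it. This arc determines the bundles of the preceding and next legs, which give the two remaining ranks. For $i=1$, the preceding bundle is $(k,(a_1,\dots,a_{k-1}))$. For $i=k$, the next bundle is $(1,(b_2,\dots,b_k))$, and the path ends if no arc in it starts at $b$.

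\subsection{The Vector Field}

Round every corner of the path within distance $1/8$, using one fixed smooth convex planar arc that is symmetric about the bisector of the corner. This gives a unit-speed $\mathcal C^\infty$ curve $\gamma:(-\infty,\sigma_*]\to\R^d$, with $\gamma(\sigma)=\sigma\mathbf e_1$ for $\sigma\le-1/4$, where $\mathbf e_1$ is the first unit vector. Its derivatives of each positive order are bounded independently of $d$ and of the ordering.

Lattice edges without a common endpoint are at distance at least $1$. Up to isometry, only finitely many shapes occur along two consecutive edges. Hence,
\begin{equation*}
|\gamma(\sigma)-\gamma(\sigma')|\ge\min\{|\sigma-\sigma'|,1\}/C .
\end{equation*}
Together with the curvature bound, this gives an absolute constant $\rho_0\in(0,1/10)$ such that the representation
\begin{equation*}
\xi=\gamma(\sigma)+\nu,\qquad\sigma<\sigma_*,\quad\nu\perp\gamma'(\sigma),\quad|\nu|<2\rho_0
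\end{equation*}
is unique and satisfies $|\nu^\top\gamma''|\le1/2$. Implicit differentiation of $(\xi-\gamma(\sigma))^\top\gamma'(\sigma)=0$ bounds the derivatives of $\sigma$ and $\nu$ with respect to $\xi$, up to order $n+2$, by $C$.

Fix a smooth width $\rho(\sigma)\ge\rho_0$ that equals $\rho_0$ for $\sigma\ge-1$, equals $|\sigma|/2$ for $\sigma\le-2$, and is at most $1$ in between. Let $\alpha(\sigma)$ be a fixed smooth function of $\sigma-\sigma_*$ that equals $1$ for $\sigma\le\sigma_*-1/2$, equals $0$ for $\sigma\ge\sigma_*-1/4$, and has negative derivative in between. Write $X=(u,\xi)\in\R\times\R^d$. The \emph{tube} consists of the points $(u,\gamma(\sigma)+\nu)$ with $\sigma<\sigma_*$, $\nu\perp\gamma'(\sigma)$, and $|Y|<1$, where
\begin{equation*}
Y=\big(u\gamma'(\sigma)+\nu\big)/\rho(\sigma).
\end{equation*}
Its widened part lies in $\{\xi_1\le-1\}$, where the curve is straight, and the rest lies in $\{\xi_1>-1\}$. The coordinates $(\sigma,\nu)$ are thus unique on the whole tube. Define
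\begin{equation}
F^0(X)=(1-2\chi,\ -\chi Y),\qquad\chi=\alpha(\sigma)\zeta(|Y|)
\end{equation}
in the tube, and $F^0=(1,0)$ outside it. This field is smooth, with derivatives up to order $n+2$ bounded by $C$.

A zero of $F^0$ requires $\chi=1/2$ and $Y=0$, that is, $u=0$, $\nu=0$, and $\alpha(\sigma)=1/2$. There is exactly one such point $X^\circ$, and it lies within $1/2$ of $(0,\gamma(\sigma_*))$. The curve is straight there and $\alpha'\ne0$, so the zero is nondegenerate. If $|F^0|<1/8$, then $1/4<\chi<3/4$, and hence $|Y|<1/2$ and $\chi=\alpha(\sigma)$. This can happen only within distance $2$ of $X^\circ$.

It remains to modify the field far away. For $|X|\ge R$, only the conical part of the tube is present. There $F^0$ is homogeneous of degree zero and does not depend on the ordering. Write $\xi=\xi_1\mathbf e_1+\nu$ and put
\begin{equation*}
F^1(X)=\frac{(\xi_1,\ -u\mathbf e_1-\nu)}{|X|},\qquad F^2(X)=-\frac{X}{|X|}.
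\end{equation*}
The second blocks of $F^0$ and $F^1$ are nonpositive multiples of $u\mathbf e_1+\nu$. A convex combination with positive weight on $F^1$ can therefore vanish only on the $\xi_1$-axis, where both fields equal $(\operatorname{sign}\xi_1,0)$. So no convex combination vanishes. Its norm depends only on the weight and on the angle between $X$ and the $\xi_1$-axis, and compactness gives a positive lower bound that is independent of $q$. The unit vectors $F^1$ and $F^2$ have inner product $|\nu|^2/|X|^2\ge0$, so their convex combinations have norm at least $1/\sqrt2$.

Let $F=F^0$ for $|X|\le R$. Using fixed smooth weights that depend on $|X|/R$, pass from $F^0$ to $F^1$ on $R\le|X|\le2R$, and from $F^1$ to $F^2$ on $2R\le|X|\le3R$. Let $F=F^2$ for $|X|\ge3R$. This proves (a) and (b).

\subsection{Counting the Queries}

Draw $F$ from a uniformly random light ordering. By fixing the random choices of the algorithm, it suffices to prove (c) for deterministic algorithms. On the unit ball around $(u,\xi)$, the field is determined by the predecessors and successors of the lattice points within distance $3$ of $\xi$ in each coordinate. One inspection can therefore be answered with $3\cdot7^d$ bundle queries. Since $k\ge4$, $d\le k+5$, and $q-7\le k-1$, a large enough $C_0$ gives
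\begin{equation*}
3\cdot7^d\Big(\frac{M}{C_0}\Big)^{q-7}\le\frac{M^{k-1}}{12\cdot10^4\,k}=\frac{V}{10^4\Lambda}.
\end{equation*}
Run this simulation on an unconditioned ordering, giving up as soon as the answers are inconsistent with every light ordering. When the algorithm returns a point, let $U$ be the set of vertices within $M/20$ of its position in each coordinate. This set has at most $(M/10+1)^k\le V/625$ elements. If the returned point is within $M/40$ of $X^\circ$, then $a^{V-1}\in U$. By \eqref{eq:light} and \eqref{eq:claim}, the probability of this event for a light ordering is at most $0.022<1/10$. This proves (c).

\end{document}
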